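\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Rp}{\mathbb{R}^2_{\ge 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Fb}{\bar F}

\begin{document}

\title{Optimal Mechanisms for Two Independent Log-Concave Items\\ via Ironing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos~\cite{DDT13} described the optimal mechanism for selling two items to one additive buyer, provided that the type space admits a ``well-formed'' partition. Such a partition cannot exist when the convexity constraint on the buyer's utility binds. We remove this hypothesis for all pairs of independent values with log-concave densities. Some optimal mechanism is always of their canonical form, which amounts to an entry fee followed by a random posted price for each item. If the densities are also continuous on $[0,\infty)$, with supports starting at $0$ and with $tf'(t)/f(t)$ bounded above, then the optimal mechanism is unique and is characterized by one scalar equation and two one-dimensional ironing conditions. For these densities we obtain a one-dimensional necessary and sufficient test for grand bundling. We also solve an instance in which the transport relaxation is not tight.
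\end{abstract}

\section{Introduction}

A seller has two items and faces one additive buyer, whose values are drawn independently from known distributions. With a single item, a posted price maximizes revenue~\cite{Myerson}. With two, the optimal menu may be a continuum of lotteries~\cite{DDT13}. It may contain lotteries that deliver neither item for sure, and its revenue may drop when the buyer's values go up~\cite{HR}. It is natural to ask what structure remains for a standard class of distributions, such as the log-concave ones.

The problem is to maximize $\int u\,d\mu$ over convex utility functions $u$, where $\mu$ is a signed measure built from the densities. Daskalakis, Deckelbaum and Tzamos~\cite{DDT13} dropped the convexity constraint and dualized the result as a transport problem. Their two-item characterization~\cite[Theorem 6]{DDT13} starts from a convex set $Z$ of excluded types. If the partition induced by $Z$ is \emph{well-formed}, then the \emph{canonical} mechanism, whose utility is the $\ell_1$-distance to $Z$, is optimal. Well-formedness asks for a pointwise sign condition on $Z$, an exact cancellation on each of a family of lines, and a two-dimensional stochastic dominance relation. The theorem does not say when such a set exists, and none does if the relaxation has a gap.

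Their later strong duality theorem~\cite{DDT17} restores convexity on bounded type spaces. It tests a given finite menu by multi-dimensional convex dominance relations, but does not predict the shape of the optimum. The closest result on that shape is due to Pavlov~\cite{PavlovA,PavlovB}. He showed that one may restrict to menus in which every nonempty option delivers some item for sure, under the condition of McAfee and McMillan~\cite{MM} that $\mu$ is nonpositive in the interior of the type space. Conditions that fix the sign of $\mu$ in the interior also underlie the small menus of~\cite{WT}, the bundling and separate-sale theorems of~\cite{MHJ,Thiru}, the solution for uniform distributions on rectangles~\cite{TSN}, and the formulas of Giannakopoulos and Koutsoupias~\cite{GK}. They fail for exponential, gamma and half-normal values, among others. The convexity constraint can bind even for shifted uniform values~\cite{Gnote}, and~\cite{GK} suggest that an ironing procedure is what the general two-item problem needs. For arbitrarily many items, exact solutions include the i.i.d.\ exponential~\cite{Gexp} and i.i.d.\ uniform~\cite{BC} cases.

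In this paper we treat two independent items with log-concave densities. We assume nothing about the sign of $\mu$, and we allow the convexity constraint to bind. Some of our results need the densities to be \emph{tame} (Definition~\ref{def:tame}), which restricts only their behavior at the ends of the support. The argument and its outcomes are as follows.

\begin{enumerate}
\item We write a canonical mechanism as an entry fee followed by random item prices. We call it \emph{balanced} if it meets the first-order conditions for the fee and for the two price distributions (Section~\ref{sec:canonical}). These conditions are one-dimensional, and they are an ironed form of well-formedness. For tame densities a balanced mechanism always exists (Theorem~\ref{thm:exist}).

\item Our main tool bounds the mass of $\mu$ along a line segment by the mass above that segment (Lemma~\ref{lem:line}). By sweeping regions with segments, we show that the one-dimensional conditions imply all the two-dimensional inequalities that optimality requires (Theorem~\ref{thm:dom}). This step replaces the use of Strassen's theorem in~\cite{DDT13}.

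\item The main result is Theorem~\ref{thm:main}.
\begin{itemize}
\item For \emph{every} pair of independent log-concave values, some canonical mechanism is optimal.
\item For tame densities there is exactly one balanced mechanism, and it is the unique optimal mechanism.
\end{itemize}

\item We give three applications.
\begin{itemize}
\item \emph{(grand bundling)} For tame densities, Corollary~\ref{cor:bundle} is a necessary and sufficient condition involving one-dimensional inequalities only.
\item \emph{(monotonicity)} Starting from two independent log-concave values, raising the values never lowers the optimal revenue (Corollary~\ref{cor:mono}).
\item \emph{(ironing)} Section~\ref{sec:example} solves an instance in which the relaxation of~\cite{DDT13} has a gap.
\end{itemize}
\end{enumerate}

The revenue formula that we use is from~\cite{MM,MV}, and canonical mechanisms and their partition are from~\cite{DDT13}. Ironing is an idea of~\cite{Myerson}, developed for several dimensions in~\cite{RC}. Under the McAfee--McMillan condition, reductions to one-dimensional problems on the boundary appear in~\cite{PavlovA,WT,TSN}. Entry fees with item prices are known to be approximately optimal in much wider settings~\cite{CM}. Our results do not cover more than two items, or heavy tails such as the power laws of~\cite{DDT13}.

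\section{The Revenue Program and Its Signed Measure}\label{sec:prelim}

The buyer's type $z=(x,y)\in\Rp$ has law $P$ with density $f(z)=f_1(x)f_2(y)$. We identify an incentive compatible and individually rational mechanism with the buyer's utility function~\cite{Rochet}. Thus we call $u:\Rp\to\mathbb R$ \emph{feasible} if it is convex, nondecreasing and $1$-Lipschitz in each coordinate, and $u(0)=0$. The last condition loses nothing, since subtracting $u(0)$ only raises revenue. Almost every type receives the allocation $\nabla u(z)$ and pays $z\cdot\nabla u(z)-u(z)\in[0,x+y]$. We maximize
\[
\Rev(u)=\int (z\cdot\nabla u-u)\,dP .
\]
A subset of $\Rp$ is \emph{increasing} (\emph{decreasing}) if it is closed under raising (lowering) coordinates. We write $t_+=\max\{t,0\}$ and $Q(x,y)=[x,\infty)\times[y,\infty)$.

\begin{definition}\label{def:tame}
A log-concave density $f_i$ is \emph{tame} if it is continuous on $[0,\infty)$, it is positive on an interval $(0,d_i)$ with $d_i\le\infty$ and zero beyond it, and $tf_i'(t)/f_i(t)$ is bounded above on $(0,d_i)$.
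\end{definition}

Exponential densities are tame. So are gamma and Weibull densities of shape at least $1$, beta densities with first parameter at least $1$ and second greater than $1$, and normal, logistic and Laplace densities conditioned on $[0,\infty)$. \emph{In Sections~\ref{sec:prelim}--\ref{sec:dom} and in the appendices, both densities are tame.}

Let $D=(0,d_1)\times(0,d_2)$ and $\Fb_i(t)=\int_t^\infty f_i$. Using right derivatives, put
\[
\lambda_i=-f_i'/f_i,\qquad h_i=f_i/\Fb_i,\qquad g_i(t)=t\,h_i(t).
\]
Log-concavity says that $\lambda_i$ is nondecreasing. Hence $\Fb_i\le f_i/\lambda_i$ wherever $\lambda_i>0$, so $\lambda_i\le h_i$. Since $h_i'=h_i(h_i-\lambda_i)$, the function $h_i$ is nondecreasing and $g_i$ is strictly increasing on $[0,d_i)$.

Let $\mu$ and $\nu=\mu+P$ be the signed measures with densities
\[
\psi=f\cdot\big(x\lambda_1(x)+y\lambda_2(y)-3\big),\qquad \varphi=f\cdot\big(x\lambda_1(x)+y\lambda_2(y)-2\big)
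\]
on $D$, and zero elsewhere. Both have finite absolute moments. The $f_i$ are absolutely continuous, and integration by parts gives $\Rev(u)=\int u\,d\mu$. It also gives the masses of a column and of a quadrant: for $x<d_1$ and $y<d_2$,
\begin{align}
m(x,y):=\int_y^\infty\psi(x,t)\,dt&=f_1(x)\Fb_2(y)\big(x\lambda_1(x)+g_2(y)-2\big),\label{eq:m}\\
\mu(Q(x,y))&=\Fb_1(x)\Fb_2(y)\big(g_1(x)+g_2(y)-1\big).\label{eq:Q}
\end{align}
Because $t\lambda_2(t)\le g_2(t)$, for $0<x<d_1$ and $y<d_2$ we have
\begin{equation}\label{eq:col}
m(x,y)\le0\quad\Longrightarrow\quad\varphi(x,t)\le 0\ \text{ for all } t\le y .
\end{equation}

The function $t\lambda_i(t)$ is bounded below, by tameness. It tends to $+\infty$ as $t\to d_i$; for finite $d_i$ this is because $f_i(d_i)=0$. So if $Y_i<d_i$ is large enough, then $\psi>0$ on $D\setminus R$, where $R=[0,Y_1]\times[0,Y_2]$. We call such an $R$ a \emph{large box}. In particular, no tame pair satisfies the McAfee--McMillan condition.

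\section{Canonical Mechanisms and the Ironing Conditions}\label{sec:canonical}

\begin{definition}\label{def:canonical}
Let $\pi_1,\pi_2$ be compactly supported probability measures on $[0,\infty)$, let $a$ and $b$ be the largest points of their supports, and let $p\ge a+b$. Put $w_i(r)=\int(t-r)_+\,d\pi_i(t)$. The \emph{canonical mechanism} with parameters $(p,\pi_1,\pi_2)$ has utility
\[
u(x,y)=\big(x+y-p+w_1(x)+w_2(y)\big)_+ .
\]
\end{definition}

To run it, the seller charges the entry fee $p-\int t\,d\pi_1-\int t\,d\pi_2\ge0$. Once the fee is paid, she draws prices $t_i\sim\pi_i$, and the buyer may purchase item $i$ at price $t_i$. Grand bundling is the case $\pi_1=\pi_2=\delta_0$.

On $[0,a]\times[0,b]$ we have $x+w_1(x)\le a$ and $y+w_2(y)\le b$, so $u=0$ there. Elsewhere one of $w_1,w_2$ vanishes. Therefore
\begin{equation}\label{eq:max}
u=U_+,\qquad U(x,y)=x+y-p+\max\{w_1(x),w_2(y)\}.
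\end{equation}
Let $s(x)=p-x-w_1(x)$ and $\tilde s(y)=p-y-w_2(y)$. These are concave, with slopes in $[-1,0]$. Up to null sets, the types split into $Z=\{u=0\}$ and
\[
\cA=\{x\le a,\ y>s(x)\},\qquad \cB=\{y\le b,\ x>\tilde s(y)\},\qquad \cW=\{x\ge a,\ y\ge b,\ x+y\ge p\}.
\]
On these regions $u$ equals $y-s(x)$, $x-\tilde s(y)$ and $x+y-p$. So $u$ is the $\ell_1$-distance to $Z$, and we have the mechanism of~\cite[Theorem 6]{DDT13}.

Every nonempty compact convex decreasing set $Z$ arises in this way. Let $p$ be the maximum of $x+y$ on $Z$, attained on the segment from $(a,p-a)$ to $(p-b,b)$, and let $s$ be the upper boundary of $Z$ over $[0,a]$. Set $\pi_1([0,x])=-s'(x+)$ for $x<a$, put the remaining mass at $a$, and define $\pi_2$ symmetrically.

For a canonical mechanism, let
\[
N_1(t)=\int_{Z^c}(t-x)_+\,d\mu,\qquad N_2(t)=\int_{Z^c}(t-y)_+\,d\mu .
\]
These functions are explicit: $N_1(0)=N_1'(0)=0$ and
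\begin{equation}\label{eq:N}
N_1''(x)=m(x,s(x))\quad\text{for almost all } x\in[0,p-b],
\end{equation}
and symmetrically for $N_2$.

\begin{definition}\label{def:balanced}
A canonical mechanism is \emph{balanced} if
\begin{enumerate}
\item[(i)] $a+b<p$ and $Z\subset[0,d_1)\times[0,d_2)$;
\item[(ii)] $\mu(Z^c)=0$;
\item[(iii)] every point in the support of $\pi_1$ maximizes $N_1$ over $[0,p-b]$, and every point in the support of $\pi_2$ maximizes $N_2$ over $[0,p-a]$.
\end{enumerate}
\end{definition}

Condition (i) only rules out degenerate cases. A well-formed partition has $m(x,s(x))=0$ on all of $[0,a]$. Condition (iii) lets this fail on intervals where $N_1$ is below its maximum, provided that $s$ is affine there. These are the ironed intervals. We impose no sign condition on $Z$ and no dominance condition on $\cW$.

\section{Inequalities for Log-Concave Densities}\label{sec:ineq}

Fix a large box $R$ and let $H=\max\{h_1(Y_1),h_2(Y_2)\}$. Each lemma below also holds with the two items exchanged. The first one is a single-crossing argument of a classical kind~\cite{Karlin}, applied after an integration by parts along a line.

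\begin{lemma}\label{lem:line}
Let $\sigma(x)=c-kx$ with $c\ge0$ and $k\in\mathbb R$, and suppose that the graph of $\sigma$ over $[\alpha,\beta]$ lies in $R$. Let $\omega(x)$ be one of $1$, $x-\alpha$ and $\beta-x$. Then
\[
\int_\alpha^\beta\omega(x)\,\varphi(x,\sigma(x))\,dx\le H\Big(\int_\alpha^\beta\omega(x)\,m(x,\sigma(x))\,dx\Big)_+ .
\]
\end{lemma}

\begin{proof}
Suppose $k=0$. If $c=0$ the left side vanishes. Otherwise $\lambda_2\le h_2$ gives $\varphi(x,c)\le h_2(c)\,m(x,c)$, which suffices.

Now let $k\ne0$. For absolutely continuous $\chi$, define
\[
L(\chi)=\int_\alpha^\beta\omega f_1\big[k(x\lambda_1-2)\chi+\sigma\chi'\big]\,dx .
\]
Then $L(\Fb_2\circ\sigma)=k\int\omega m$ and $L(f_2\circ\sigma)=k\int\omega\varphi$, both integrals being along the line. Integrating by parts,
\[
L(\chi)=\big[\omega f_1\sigma\chi\big]_\alpha^\beta+\int_\alpha^\beta\omega f_1\big[c\lambda_1-k-\sigma\omega'/\omega\big]\chi\,dx .
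\]
The last bracket equals $c\lambda_1(x)-k$ if $\omega=1$. It equals $c\lambda_1(x)-\sigma(\xi)/(x-\xi)$ if $\omega=|x-\xi|$ with $\xi\in\{\alpha,\beta\}$. In each case it is nondecreasing on $(\alpha,\beta)$. The boundary terms are a nonpositive atom at $\alpha$ and a nonnegative atom at $\beta$. So $L$ is integration against a measure that is nonpositive to the left of some $x^*\in[\alpha,\beta]$ and nonnegative to its right.

Let $h^*=h_2(\sigma(x^*))\in[0,H]$. The function $\chi=(f_2-h^*\Fb_2)\circ\sigma/k$ is nonnegative to the left of $x^*$ and nonpositive to its right, because $h_2$ is nondecreasing. Hence $\int\omega\varphi-h^*\int\omega m=L(\chi)\le0$.
\end{proof}

The next two lemmas pass from segments to regions. Roughly, if the types above a convex curve pass certain one-dimensional tests, then the region just beneath the curve has nonpositive $\nu$-mass.

A \emph{floor} is a continuous convex function $\tau$ on an interval $[\alpha,\beta]$, with graph in $R$. It passes the \emph{right tests} if
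\[
\int_\alpha^\beta(x-\xi)_+\,m(x,\tau(x))\,dx\le0\quad\text{for all }\xi\in[\alpha,\beta],
\]
and the \emph{left tests} if the same holds with $(\xi-x)_+$ in place of $(x-\xi)_+$. We write $\langle\rho,\tau\rangle_I=\{(x,y):x\in I,\ \rho(x)<y<\tau(x)\}$.

\begin{lemma}\label{lem:strip}
Let $\tau$ be a floor on $[\alpha,\beta]$ with $\int_\alpha^\beta m(x,\tau(x))\,dx\le0$. Let $\rho$ be continuous, concave and nonincreasing, with $0\le\rho\le\tau$. Suppose that $\tau$ passes the right tests unless $\tau-\rho$ is nonincreasing, and the left tests unless $\tau-\rho$ is nondecreasing. Then $\nu(\langle\rho,\tau\rangle_{[\alpha,\beta]})\le0$.
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $(x_0,y_0)\in R$ and $Q=Q(x_0,y_0)$. Let $C\subseteq Q$ be closed, convex and increasing, and contain $(x_0,Y_2)$ and $(Y_1,y_0)$. Suppose that $\int_C\omega\,d\mu\le0$ for $\omega=1$, for $\omega=(\xi-x)_+$ with $\xi\le Y_1$, and for $\omega=(\xi-y)_+$ with $\xi\le Y_2$. Then for every $t\le\min_C(x+y)$,
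\[
\nu\big((Q\cap\{x+y\ge t\})\setminus C\big)\le0 .
\]
\end{lemma}

The last lemma concerns the two sides of a quadrant of nonpositive mass. Given a point $(x_0,y_0)$ and $k\ge0$, we say that $\mathrm{L}(k)$ holds at that point if
\[
\int_\xi^{x_1}m\big(x,\,y_0+k(x_1-x)\big)\,dx\le-(x_1-\xi)f_1(\xi)\Fb_2\big(y_0+k(x_1-\xi)\big)
\quad\text{for all } 0\le\xi\le x_1\le x_0 .
\]
We write $\mathrm{R}(k)$ for the same statement with the items exchanged.

\begin{lemma}\label{lem:corner}
Let $x_0<d_1$, $y_0<d_2$ and $g_1(x_0)+g_2(y_0)\le1$. If $k,k'\ge0$ and $kk'\le1$, then $\mathrm{L}(k)$ or $\mathrm{R}(k')$ holds at $(x_0,y_0)$. If $y_0=0$, then $\mathrm{L}(k)$ holds for every $k\ge0$.
\end{lemma}

Lemmas~\ref{lem:strip}--\ref{lem:corner} are proved in Appendix~\ref{app:sweep}.

\section{Existence of a Balanced Mechanism}

We obtain a balanced mechanism by optimizing over canonical ones. The difficulty is to show that the constraint $a+b\le p$ is slack. For this we play the following lemma against Lemma~\ref{lem:corner}.

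\begin{lemma}\label{lem:kink}
Consider a canonical mechanism that satisfies (iii) and has $Z\subset[0,d_1)\times[0,d_2)$. If $a>0$ and $g_1(a)+g_2(s(a))\le1$, then $\mathrm{L}(k)$ fails at $(a,s(a))$ for $k=-s'(a-)\in[0,1]$.
\end{lemma}

\begin{proof}
By~\eqref{eq:m} and~\eqref{eq:N}, $N_1$ is strictly concave on a left neighborhood of $a$. By (iii), $a$ is therefore an isolated point of the support of $\pi_1$. If it were the only point, $s$ would be constant on $[0,a]$. Then $N_1''<0$ on $(0,a)$ and $N_1(a)<N_1(0)$, contrary to (iii). So there is a preceding support point $\xi_0$, and $s$ has slope $-k$ on $[\xi_0,a]$. By (iii), $N_1(\xi_0)=N_1(a)$ and $N_1'(a)\ge0$. Hence
\[
\int_{\xi_0}^a\int_\xi^a m(x,s(x))\,dx\,d\xi=(a-\xi_0)N_1'(a)\ge0 .
\]
Under $\mathrm{L}(k)$, the inner integral would be negative for every $\xi\in(\xi_0,a)$.
\end{proof}

\begin{theorem}\label{thm:exist}
If $f_1$ and $f_2$ are tame, then a balanced canonical mechanism exists.
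\end{theorem}

\begin{proof}
Let $R$ be a large box. Replacing $Z$ by $Z\cap R$ leaves the distance to $Z$ unchanged on $R$, and can only raise it outside $R$, where $\psi\ge0$. So this does not lower revenue. The nonempty compact convex decreasing subsets of $R$ form a compact family in the Hausdorff metric, on which revenue is continuous. Hence there is a best canonical mechanism, and we may take it to have $Z\subseteq R$. Its revenue is positive, so $p>0$.

The function $U$ in~\eqref{eq:max} is strictly increasing in the direction $(1,1)$. So $\{U=0\}$ is a null set, and we may differentiate $\int U_+\,d\mu$ under the integral. For $t\in[0,p-b]$, replacing $\pi_1$ by $(1-\varepsilon)\pi_1+\varepsilon\delta_t$ gives another canonical mechanism. The derivative of revenue at $\varepsilon=0$ is $N_1(t)-\int N_1\,d\pi_1$, and it must be nonpositive. The same applies to $\pi_2$. This proves (iii).

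Suppose that $a+b=p$, so that $\cW=Q(a,b)$. For small $\varepsilon>0$ the utility $\max\{u,\,x+y-p+\varepsilon\}$ is canonical, with $p-\varepsilon$ and $(w_i-\varepsilon)_+$ in place of $p$ and $w_i$. Hence $\mu(\cW)\le0$, and $g_1(a)+g_2(b)\le1$ by~\eqref{eq:Q}. If $a,b>0$, Lemma~\ref{lem:kink} and its mirror image show that $\mathrm{L}(k)$ and $\mathrm{R}(k')$ both fail at $(a,b)$, for some $k,k'\in[0,1]$. If $b=0$, then $a>0$ and some $\mathrm{L}(k)$ fails. The case $a=0$ is symmetric. Each case contradicts Lemma~\ref{lem:corner}, and (i) follows.

Since $a+b<p$, we can vary $p$ in both directions. This gives (ii).
\end{proof}

We next record what balance says about each region. Let $S$ be the set of points of $[0,a]$ that maximize $N_1$ over $[0,p-b]$. We call the components of $(0,a)\setminus S$ the \emph{ironed intervals}.

\begin{lemma}\label{lem:cons}
A balanced mechanism has the following properties, as well as their mirror images.
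\begin{enumerate}
\item[(a)] $m(x,s(x))=0$ for almost all $x\in S$. On each ironed interval, $s$ is affine, $\int m(x,s(x))\,dx=0$, and $s$ passes the right tests. It also passes the left tests, unless it is constant on that interval.
\item[(b)] $\mu(\cW)=0$ and $g_1(p-b)+g_2(b)\ge1$.
\item[(c)] $\int_\cW(t-x)_+\,d\mu\le0$ for all $t$.
\item[(d)] $g_1(a)+g_2(b)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $a\in S$. Since $a<p-b$, the derivative $N_1'$ vanishes on $S\cup\{0\}$, so $N_1''=0$ almost everywhere on $S$. An ironed interval $(\alpha,\beta)$ carries no mass of $\pi_1$, and has $\beta\in S$ and $\alpha\in S\cup\{0\}$. So $s$ is affine on it and $\int m=N_1'(\beta)-N_1'(\alpha)=0$. The right and left test integrals equal $N_1(\xi)-N_1(\beta)$ and $N_1(\xi)-N_1(\alpha)$. The first is nonpositive, and so is the second if $\alpha\in S$. If $\alpha=0\notin S$, then $\pi_1([0,\beta))=0$ and $s$ is constant on the interval.

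(b) We have $\mu(\cA)=N_1'(a)=0$, and likewise $\mu(\cB)=0$. So $\mu(\cW)=0$ by (ii). Suppose that $g_1(p-b)+g_2(b)<1$. If $b>0$, the mirror image of Lemma~\ref{lem:kink} shows that $\mathrm{R}(k')$ fails at $(p-b,b)$ for some $k'\le1$. So, whether or not $b>0$, Lemma~\ref{lem:corner} gives $\mathrm{L}(1)$ at this point. Then
\[
\mu(\cW)=\int_a^{p-b}m(x,p-x)\,dx+\mu(Q(p-b,b))<0,
\]
a contradiction.

(c) The integral is zero for $t\le a$, and equals $N_1(t)-N_1(a)\le0$ for $a\le t\le p-b$. For larger $t$ its derivative is $-\mu(Q(t,b))$, which is nonpositive by (b) and~\eqref{eq:Q}.

(d) Apply Lemma~\ref{lem:quad} in a large box containing $Z$, with $C=\cW$, $(x_0,y_0)=(a,b)$ and $t=a+b$. It gives $\mu(Q(a,b))\le0$. Now use~\eqref{eq:Q}.
\end{proof}

\section{From One-Dimensional Tests to Convex Dominance}\label{sec:dom}

Let $u^*$ be balanced, with regions $Z,\cA,\cB,\cW$. Fix a large box with $Z\subset[0,Y_1)\times[0,Y_2)$. Write $Y=(Y_1,Y_2)$, and let $z\wedge Y$ be the coordinatewise minimum. We call a feasible $u$ \emph{capped} if
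\[
u(z)=u(z\wedge Y)+\|z-z\wedge Y\|_1 ,
\]
that is, if it delivers item $i$ for sure whenever the value of that item exceeds $Y_i$. The next theorem compares $u$ with $u^*$ one region at a time.

\begin{theorem}\label{thm:dom}
Let $f_1,f_2$ be tame, $u^*$ balanced, and $u$ feasible and capped. Put $v=u-u^*$. Then:
\begin{enumerate}
\item $\int_Z u\,d\mu\le-\int_Z u\,dP$.
\item $\int_\cA v\,d\mu\le0$, with equality only if $v$ is constant on almost every column of $\cA$. The same holds for $\cB$ and its rows.
\item $\int_\cW v\,d\mu\le0$, with equality only if the minimum of $v$ over $\cW$ is attained on the segment $\cW\cap Z$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dom}. For the last two parts we take a most profitable deviation $v$ on the region. The sets on which $v$ depends on at most one coordinate pass the one-dimensional tests, since otherwise $v$ could be improved. By Section~\ref{sec:ineq}, the rest of the region has negative mass unless it is null. The whole region has mass zero, so the rest is null. Thus $v$ is a one-dimensional deviation, and balance shows that it gains nothing.

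\section{Optimal Mechanisms for Two Log-Concave Items}

\begin{theorem}\label{thm:main}
Consider one additive buyer whose values for two items are independent, with log-concave densities $f_1,f_2$ on $[0,\infty)$.
\begin{enumerate}
\item Some canonical mechanism is optimal among all incentive compatible and individually rational mechanisms.
\item If $f_1$ and $f_2$ are tame, then there is exactly one balanced canonical mechanism. It is optimal, and every optimal utility function agrees with it on $D$. A canonical mechanism is optimal if and only if it is balanced.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with part 2. Let $u^*$ be any balanced mechanism; one exists by Theorem~\ref{thm:exist}. Choose a box $R$ as in Section~\ref{sec:dom}. For a feasible $u$, put $\hat u(z)=u(z\wedge Y)+\|z-z\wedge Y\|_1$. The function $q=u-x-y$ is convex and nonincreasing, and
\[
\hat u(x,y)-x-y=\max\{q(x,y),\,q(Y_1,y),\,q(x,Y_2),\,q(Y_1,Y_2)\}.
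\]
So $\hat u$ is feasible and capped. Also $\hat u\ge u$, with equality on $R$. Hence $\Rev(u)\le\Rev(\hat u)$, with equality only if $u=\hat u$ on $D$. Summing the inequalities of Theorem~\ref{thm:dom} gives $\Rev(\hat u)\le\Rev(u^*)$. So $u^*$ is optimal.

If $u$ is optimal too, then all these inequalities are tight. Let $v=\hat u-u^*$. The set $Z$ is convex with nonempty interior, and its interior lies in $D$. By part 1 of Theorem~\ref{thm:dom}, $v=0$ on $Z$. By part 2, $v=0$ almost everywhere on $\cA\cup\cB$. By part 3, $v\ge0$ on $\cW$. On the other hand $v\le0$, because $\hat u$ vanishes on $Z$ and is $1$-Lipschitz for the $\ell_1$ norm. Thus $u=\hat u=u^*$ on $D$.

If this $u$ is canonical, its zero set is convex and meets the closure of $D$ exactly in $Z$. By (i), that zero set is $Z$, so $u=u^*$ everywhere. This proves the remaining assertions of part 2.

\smallskip
For part 1, take the lower semicontinuous version of $V_i=-\log f_i$, equal to $+\infty$ off the support. Let $V_{i,n}(t)=\min_r\{V_i(r)+n|t-r|\}$, and let $f_{i,n}$ be the density on $[0,\infty)$ proportional to $e^{-V_{i,n}}$. There are $c,C>0$ with $V_i(t)\ge c|t|-C$, and $V_{i,n}$ obeys the same bound for $n\ge c$. Each such $V_{i,n}$ is convex, Lipschitz and eventually increasing, so $f_{i,n}$ is tame. Since $V_{i,n}\uparrow V_i$, dominated convergence gives
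\[
\varepsilon_n:=\int(x+y)\,|f_{1,n}f_{2,n}-f_1f_2|\,dz\to0 .
\]
The revenue of any feasible $u$ under the two laws differs by at most $\varepsilon_n$. Let $u_n$ be the balanced mechanism for $(f_{1,n},f_{2,n})$. By part 2, $\Rev(u_n)$, computed under $P$, tends to $\sup_u\Rev(u)>0$.

We claim that the parameters of $u_n$ are bounded. Lemma~\ref{lem:cons}(d) and the monotone hazard rate give $\Fb_{1,n}(a_n)\ge e^{-g_{1,n}(a_n)}\ge1/e$. The means of the $f_{1,n}$ are bounded, so $a_n$ is bounded by Markov's inequality. The same holds for $b_n$. Payments in $u_n$ are at most $p_n$, and they vanish when $x+y<p_n-a_n-b_n$. Since $P$ has a finite mean, a subsequence with $p_n\to\infty$ would have $\Rev(u_n)\to0$. This proves the claim.

Along a subsequence, $p_n$ converges and the price distributions converge weakly. The limit parameters satisfy $a+b\le p$, and so define a canonical $u$ with $u_n\to u$ pointwise. The gradients of these convex functions then converge almost everywhere. By dominated convergence $\Rev(u_n)\to\Rev(u)$, so $u$ is optimal.
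\end{proof}

\section{Grand Bundling and Revenue Monotonicity}

For two tame items, Theorem~\ref{thm:main} reduces the multi-dimensional bundling conditions of~\cite{DDT13,DDT17} to inequalities in one variable.

\begin{corollary}\label{cor:bundle}
Let $X_1,X_2$ be independent with tame log-concave densities, and let $\Sigma=X_1+X_2$ have density $f_\Sigma$. Selling only the grand bundle at price $p>0$ is optimal if and only if $p<\min\{d_1,d_2\}$, $\Pr[\Sigma>p]=pf_\Sigma(p)$, and
\[
t\,\Pr[X_i>t\mid \Sigma>p]\le\mathbb E[\min\{X_i,t\}\mid \Sigma=p]\qquad\text{for } i=1,2\text{ and all } t\in[0,p].
\]
\end{corollary}

\begin{proof}
We write out Definition~\ref{def:balanced} for $\pi_1=\pi_2=\delta_0$. Condition (i) is $p<\min\{d_1,d_2\}$. Since $\psi=-\mathrm{div}(zf)-f$, every Lipschitz $v$ satisfies
\[
\int_\cW v\,d\mu=\int_\cW(z\cdot\nabla v-v)\,dP+p\int_0^p(vf)(x,p-x)\,dx .
\]
Taking $v=1$ turns (ii) into $\Pr[\Sigma>p]=pf_\Sigma(p)$. Given (ii), taking $v=-\min\{x,t\}$ yields
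\[
N_1(t)=t\Pr[X_1>t,\ \Sigma>p]-pf_\Sigma(p)\,\mathbb E[\min\{X_1,t\}\mid \Sigma=p].
\]
Condition (iii) says that $N_1,N_2\le0$ on $[0,p]$.
\end{proof}

As Hart and Reny~\cite{HR} observed, revenue is monotone whenever an optimal mechanism has monotone payments. Their counterexamples therefore cannot start from two independent log-concave values.

\begin{corollary}\label{cor:mono}
Let $X_1,X_2$ be independent with log-concave densities on $[0,\infty)$. Let $X_1'\ge X_1$ and $X_2'\ge X_2$ almost surely, with any joint distribution. Then the optimal revenue from $(X_1',X_2')$ is at least that from $(X_1,X_2)$.
\end{corollary}

\begin{proof}
Use an optimal canonical mechanism for $(X_1,X_2)$ in both markets. On the increasing set $\{u>0\}$ the buyer pays the entry fee plus $\int_{[0,x]}t\,d\pi_1+\int_{[0,y]}t\,d\pi_2$, and elsewhere he pays nothing. This payment is nondecreasing in his type.
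\end{proof}

\section{Numerical Example: An Ironed Lottery}\label{sec:example}

Let $G(x)=\min\{27x,\,11x+16\}$, and consider the tame densities
\[
f_1(x)\propto G(x)e^{-kx},\qquad f_2(y)=e^{-y},
\]
where $k\in[1/4,1/3]$ is fixed in Step 2. We drop the normalizing constant of $f_1$. Our candidate is
\[
\pi_1=k\delta_0+(1-k)\delta_4,\qquad\pi_2=\delta_0,\qquad p=20/3-4k .
\]
Then $a=4$, $b=0$, and $s(x)=8/3-kx$ on $[0,4]$. Put $\ell=p-4\in[4/3,5/3]$. Condition (i) is clear.

\medskip\noindent\textbf{Step 1: the prices of item 1.}
By~\eqref{eq:m}, $N_1''=e^{-kx-s}\big[(kx+s-2)G-xG'\big]$. So $e^{8/3}N_1''(x)$ equals $-9x$ on $(0,1)$ and $(32-11x)/3$ on $(1,4)$. These two pieces have integrals $-9/2$ and $9/2$, and first moments $-3$ and $3$. Hence $N_1$ and $N_1'$ vanish at both $0$ and $4$. Between these points $N_1$ is concave, then convex, then concave, so $N_1\le0$ there. For $0<t<\ell$,
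\[
N_1''(4+t)=-e^{-kp-(1-k)(\ell-t)}q(t),\qquad q(t)=4+\big(\tfrac{11}{3}+60(1-k)\big)t+11(1-k)t^2>0 .
\]
So $N_1\le0$ on $[0,p]$, and both $0$ and $4$ are maximizers.

\medskip\noindent\textbf{Step 2: the entry fee.}
Since $\mu(\cA)=N_1'(4)=0$, we have
\begin{equation}\label{eq:k}
e^{kp}\mu(Z^c)=\Big(p-\frac1k\Big)G(p)-\frac{11}{k^2}-\int_0^\ell e^{-(1-k)(\ell-t)}q(t)\,dt .
\end{equation}
At $k=1/4$ the first two terms sum to $1175/9-176<0$. At $k=1/3$ they sum to $677/9>75$, while $\int_0^{4/3}q<50$. So~\eqref{eq:k} has a root $k\in(1/4,1/3)$, and we fix one. Numerically, $k\approx0.304$.

\medskip\noindent\textbf{Step 3: the prices of item 2.}
For $1\le x\le p$ we have $G(x)<99$, so $1/h_1(x)=1/k+11/(k^2G(x))>4$. For $t\le\ell$,
\[
N_2(t)=\int_0^t(t-y)\,e^{-y}\Fb_1(p-y)\,\big(y+g_1(p-y)-2\big)\,dy .
\]
The last factor is at most $y+(p-y)/4-2\le3y/4-7/12$. The function $e^{-y}\Fb_1(p-y)$ is decreasing, since $h_1<1$. So the weight $(t-y)e^{-y}\Fb_1(p-y)$ gives $y$ a mean of at most $t/3\le5/9$. It follows that $N_2(t)\le0$.

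\medskip
The candidate is therefore balanced, and Theorem~\ref{thm:main} gives the following.

\begin{example}
Let $k\in(1/4,1/3)$ be a root of~\eqref{eq:k}. For $f_1(x)\propto\min\{27x,11x+16\}e^{-kx}$ and $f_2(y)=e^{-y}$, the unique optimal mechanism offers three options: nothing at price $0$; item 2 together with a probability $k$ of item 1, at price $8/3$; and both items at price $20/3-4k$.
\end{example}

Here the convexity constraint binds. Let $\chi\ge0$ be smooth, nonzero and supported in $(0,1)$, where $m(x,s(x))<0$. For small $\varepsilon>0$, the function $(y-s(x)-\varepsilon\chi(x))_+$ has gradient in $[0,1]^2$, and its $\mu$-integral exceeds the optimal revenue. So the relaxation of~\cite{DDT13} has a gap, and no partition is well-formed. Rounding off the corner of $G$ slightly changes both quantities only slightly. The gap therefore persists for continuously differentiable log-concave densities.

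\appendix

\section{Sweeping with Line Segments}\label{app:sweep}

We use two facts repeatedly. The first is that $\mu\le\nu$. The second is Gronwall's inequality, in the following form: a bounded measurable $\Theta\ge0$ with $\Theta(t)\le H\int_0^t\Theta$ for all $t$ is zero.

\subsection{Regions Between a Curve and a Tangent}

Let $\tau$ be continuous and convex on $[\xi,\beta]$, with $\tau'\ge\kappa_0$. For $\kappa\ge\kappa_0$, let $\sigma_\kappa$ be its supporting line of slope $\kappa$, and let $\xi_\kappa$ be the leftmost point of contact. For fixed $x\in(\xi,\beta)$, the function $\kappa\mapsto\sigma_\kappa(x)=\min_t\{\tau(t)+\kappa(x-t)\}$ is concave. Its derivative is $x-\xi_\kappa$ almost everywhere, and its maximum is $\tau(x)$. A change of variables in each column gives, for integrable $\chi$,
\begin{equation}\label{eq:sweep}
\int_{\langle\sigma_{\kappa_0},\tau\rangle_{[\xi,\beta]}}\chi\,dz
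=\int_{\kappa_0}^\infty\int_{\xi_\kappa}^\beta(x-\xi_\kappa)\,\chi(x,\sigma_\kappa(x))\,dx\,d\kappa .
\end{equation}
So the region is swept by tangent segments, each weighted by the horizontal distance from its point of contact. By reflection, the same holds for concave curves and for segments that run to the left.

\begin{lemma}\label{lem:horn}
Let $\tau$ be a floor on $[\alpha,\beta]$, let $\xi\in[\alpha,\beta]$, and let $\kappa_0\in\mathbb R$. Let $\rho$ be continuous and concave on an interval $I$, with $0\le\rho\le\tau$. Assume one of the following.
\begin{itemize}
\item $I=[\xi,\beta]$, $\tau$ passes the right tests, and $\rho'\le\kappa_0\le\tau'$ on $I$.
\item $I=[\alpha,\xi]$, $\tau$ passes the left tests, and $\tau'\le\kappa_0\le\rho'\le0$ on $I$.
\end{itemize}
Let $\sigma^-$ and $\sigma^+$ be the lines of slope $\kappa_0$ through $(\xi,\rho(\xi))$ and $(\xi,\tau(\xi))$. Then $\nu(\langle\rho,\sigma^-\rangle_I)\le0$ and $\nu(\langle\sigma^+,\tau\rangle_I)\le0$.
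\end{lemma}

\begin{proof}
Consider the first case. Call a pair $(\sigma,\zeta)$ \emph{admissible} if $\zeta\in[\alpha,\beta)$, $\sigma$ is affine, and on $[\zeta,\beta]$ we have $0\le\sigma\le\tau$ with $\tau-\sigma$ nondecreasing. Its \emph{gap} is $\tau(\beta)-\sigma(\beta)$. With $\omega_\zeta(x)=(x-\zeta)_+/(\beta-\zeta)$, put
\[
M(\sigma,\zeta)=\int_\zeta^\beta\omega_\zeta(x)\,m(x,\sigma(x))\,dx,\qquad
J(\sigma,\zeta)=\int_\zeta^\beta\omega_\zeta(x)\,\varphi(x,\sigma(x))\,dx .
\]
Both regions in the lemma are swept by admissible pairs. By~\eqref{eq:sweep}, it suffices to prove that $J\le0$ for all admissible pairs.

We first show that $J\le HM_+$. If $\sigma(0)\ge0$, this is Lemma~\ref{lem:line}. Suppose $\sigma(0)<0$. The right tests imply
\[
\beta\lambda_1(\beta-)+g_2(\tau(\beta))\le2,
\]
since otherwise $m(x,\tau(x))>0$ near $\beta$. On $[\zeta,\beta]$ we have $\sigma(x)\le(x/\beta)\tau(\beta)$. So on the interior of this interval,
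\[
x\lambda_1(x)+\sigma(x)\lambda_2(\sigma(x))\le\frac x\beta\Big(\beta\lambda_1(\beta-)+\tau(\beta)h_2(\tau(\beta))\Big)\le2 .
\]
Thus $\varphi\le0$ along the segment, and $J\le0$.

Let $\Theta(d)$ be the supremum of $M_+$ over admissible pairs with gap at most $d$, or zero if there are none. It is nondecreasing, and it is bounded because $m$ is bounded on $R$. Fix an admissible $(\sigma,\zeta)$ with gap $d$. The right test at $\zeta$ gives
\[
M(\sigma,\zeta)\le\int_{\langle\sigma,\tau\rangle_{[\zeta,\beta]}}\omega_\zeta\,d\nu .
\]
We sweep this region in two stages.

First translate $\sigma$ upwards until it meets $\tau$ at $\zeta$, and let $d_0$ be the gap at that moment. Each translate is admissible with the same $\zeta$. So this stage contributes at most $H\int_{d_0}^d\Theta$.

Then apply~\eqref{eq:sweep} on $[\zeta,\beta]$ to what remains. The line $\sigma_\kappa$ has gap $e(\kappa)$, with $e'(\kappa)=-(\beta-\xi_\kappa)$. When $\xi_\kappa<\beta$, it contributes
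\[
(\beta-\xi_\kappa)\int_{\xi_\kappa}^\beta\omega_\zeta(x)\,\omega_{\xi_\kappa}(x)\,\varphi(x,\sigma_\kappa(x))\,dx .
\]
The product $\omega_\zeta\omega_{\xi_\kappa}$ is convex, vanishes up to $\xi_\kappa$, and equals $1$ at $\beta$. So it is an average of functions $\omega_{\zeta'}$ with $\zeta'\in[\xi_\kappa,\beta)$. Each pair $(\sigma_\kappa,\zeta')$ is admissible, so the integral is at most $H\Theta(e(\kappa))$. This stage therefore contributes at most $H\int_0^{d_0}\Theta$.

We conclude that $\Theta(d)\le H\int_0^d\Theta$. Hence $\Theta=0$, and $J\le HM_+=0$.

The second case is the reflection of this argument. The weights are $(\zeta-x)_+/(\zeta-\alpha)$, the gap is measured at $\alpha$, and we admit only nonincreasing lines. All the sweeps stay within this class. Such lines have $\sigma(0)\ge0$, so Lemma~\ref{lem:line} always applies.
\end{proof}

\subsection{Strips: Proof of Lemma~\ref{lem:strip}}

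We choose a minimizer $\xi$ of the convex function $\tau-\rho$, and a slope $\kappa_0\le0$ that supports both curves at $\xi$. If $\tau-\rho$ is nondecreasing, take $\xi=\alpha$ and $\kappa_0=\rho'(\alpha+)$. Otherwise, if it is nonincreasing, take $\xi=\beta$ and $\kappa_0=\rho'(\beta-)$; this is finite because it is at least $\tau'(\beta-)$. In the remaining case $\xi$ is an interior point, and a common supporting slope exists there.

Let $\sigma^-\le\sigma^+$ be the two supporting lines. The regions $\langle\rho,\sigma^-\rangle_{[\alpha,\beta]}$ and $\langle\sigma^+,\tau\rangle_{[\alpha,\beta]}$ have nonpositive $\nu$-mass. Indeed, they are empty if $\tau-\rho$ is constant, and otherwise our hypothesis supplies the tests that Lemma~\ref{lem:horn} needs on each side of $\xi$.

It remains to treat the band between the lines. For $0\le t\le\tau(\xi)-\rho(\xi)$, let
\[
M(t)=\int_\alpha^\beta m(x,\sigma^+(x)-t)\,dx,\qquad J(t)=\int_\alpha^\beta\varphi(x,\sigma^+(x)-t)\,dx .
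\]
We have $M(0)\le\int m(x,\tau(x))\,dx+\nu(\langle\sigma^+,\tau\rangle_{[\alpha,\beta]})\le0$, and so $M(t)\le\int_0^tJ$. Lemma~\ref{lem:line} gives $J\le HM_+$. By Gronwall's inequality $M_+=0$, so $J\le0$. \qed

\subsection{Quadrants: Proof of Lemma~\ref{lem:quad}}

Let $t_0=\min_C(x+y)$ be attained at $(x^+,y^+)$. The triangle $Q\cap\{x+y\le t_0\}$ lies in $R$. The set $(Q\cap\{x+y\ge t_0\})\setminus C$ has a part with $x<x^+$ and a part with $y<y^+$. The lower boundary of $C$ over $[x_0,x^+]$ is a floor that passes the left tests. Lemma~\ref{lem:horn}, with $\kappa_0=-1$ and $\rho(x)=t_0-x$, shows that the first part has nonpositive $\nu$-mass. The second part is symmetric.

For $x_0+y_0<t\le t_0$, put
\[
M(t)=\mu(Q\cap\{x+y\ge t\}),\qquad J(t)=\int_{x_0}^{t-y_0}\varphi(x,t-x)\,dx .
\]
We have just seen that $M(t_0)\le0$, so $M(t)\le\int_t^{t_0}J$. We claim that $J\le HM_+$.

If $g_1(t-y_0)\ge1$, then $\mu(Q(t-y_0,y_0))\ge0$ by~\eqref{eq:Q}. Hence $\int_{x_0}^{t-y_0}m(x,t-x)\,dx\le M(t)$, and the claim follows from Lemma~\ref{lem:line}. The case $g_2(t-x_0)\ge1$ is symmetric. Otherwise $g_1$ and $g_2$ are both less than $1$ along the segment, and $\varphi\le f\cdot(g_1+g_2-2)\le0$ there.

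Gronwall's inequality now gives $M_+=0$ and $J\le0$, which proves the lemma. \qed

\subsection{Corners: Proof of Lemma~\ref{lem:corner}}

Fix $0\le\xi<x_1\le x_0$. Along the line $y=y_0+k(x_1-x)$, regard $G=f_1(x)\Fb_2(y)$ and $f=f_1(x)f_2(y)$ as functions of $x$. All integrals below are over $[\xi,x_1]$. We have $m=(x\lambda_1-2)G+yf$ and $kf=G'+\lambda_1G$. Integrating $(x_1-x)G'$ by parts gives
\begin{equation}\label{eq:corner}
\int m=-(x_1-\xi)G(\xi)+\int\big[(x_1\lambda_1(x)-1)G+y_0f\big].
\end{equation}
To prove $\mathrm{L}(k)$ we must show that the last integral is nonpositive. If $y_0=0$, this follows from $x_1\lambda_1(x)\le g_1(x_0)\le1$. The case $x_0=0$ is symmetric, so assume $x_0,y_0>0$.

Abbreviate $h_1=h_1(x_0)$ and $h_2=h_2(y_0)$, and put $\Delta_1=h_1-\lambda_1(x_0)\ge0$ and $\Delta_2=h_2-\lambda_2(y_0)\ge0$. Since $kk'\le1$, we cannot have both $\Delta_1<k\Delta_2$ and $\Delta_2<k'\Delta_1$. By symmetry, assume $\Delta_1\ge k\Delta_2$.

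Let $E=f-h_2G$. Then $E\ge0$ and $E(x_1)=0$. Where $y\ge d_2$, the functions $E$ and $G$ vanish. Elsewhere,
\[
E'=k(\lambda_2(y)-h_2)f-\lambda_1(x)E\ \ge\ -\Delta_1f-\lambda_1(x_0)E\ =\ -h_1E-\Delta_1h_2G .
\]
Therefore
\[
\int E=-\int(x-\xi)E'\le x_1\int(h_1E+\Delta_1h_2G).
\]
Since $1-x_1h_1\ge y_0h_2>0$, this gives $y_0\int E\le x_1\Delta_1\int G$. So the last integral in~\eqref{eq:corner} is at most
\[
\big(x_1\lambda_1(x_0)-1+y_0h_2+x_1\Delta_1\big)\int G=(x_1h_1+y_0h_2-1)\int G\le0 .
\]
This proves $\mathrm{L}(k)$. \qed

\section{Convex Dominance in Each Region: Proof of Theorem~\ref{thm:dom}}\label{app:dom}

\subsection{The Zero Set}

We have $\int_Zu\,d\nu=\int_0^\infty\nu(Z\cap\{u>t\})\,dt$. So part 1 follows once we show that $\nu(Z\setminus K)\le0$ for every nonempty compact convex decreasing $K\subseteq Z$. Let $\rho$ be the upper boundary of $K$.

\medskip\noindent\textbf{Case 1: $(a,b)\in K$.}
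The set $Z\setminus K$ has a part with $x<a$, a part with $y<b$, and a part in the triangle $Z\cap Q(a,b)$.

The first part is $\langle\rho,s\rangle_{[0,a]}$, up to a null set. By Lemma~\ref{lem:cons}(a), we may apply~\eqref{eq:col} to almost every column over $S$, and Lemma~\ref{lem:strip} with $\tau=s$ to each ironed interval. (If $s$ is constant there, then $s-\rho$ is nondecreasing.) So this part has nonpositive $\nu$-mass. The second part is symmetric.

Let $t$ be the maximum of $x+y$ over $K\cap Q(a,b)$, attained at $(x^-,y^-)$. The portion of the triangle with $x+y>t$ has nonpositive $\nu$-mass, by Lemma~\ref{lem:quad} with $C=\cW$. What remains is $\langle\rho,\,t-x\rangle_{[a,x^-]}$ and its mirror image. The floor $\tau(x)=p-x$ on $[a,p-b]$ passes the left tests by Lemma~\ref{lem:cons}(c), and $-1\le\rho'\le0$ on $[a,x^-]$. So Lemma~\ref{lem:horn} applies with $\kappa_0=-1$ and $\xi=x^-$.

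\medskip\noindent\textbf{Case 2: $(a,b)\notin K$.}
Let $K'\subseteq Z$ be the smallest convex decreasing set containing $K$ and $(a,b)$. By Case 1, it suffices to show that $\nu(K'\setminus K)\le0$.

A line with nonnegative normal separates $K$ from $Q(a,b)$, so $K'$ misses the interior of $Q(a,b)$. On $[0,a]\times[0,b]$ we have $\varphi\le f\cdot(g_1+g_2-2)\le0$, by Lemma~\ref{lem:cons}(d). By symmetry, it remains to treat the part of $K'\setminus K$ with $y>b$.

If this part is nonempty, it lies between the right boundary of $K$, a concave function of $y$, and its tangent through $(a,b)$. Apply~\eqref{eq:sweep} with the coordinates exchanged. The part is swept by segments that run from a point $(x_0,\eta)$ of $K$ down to height $b$. Each has the form $x(y)=x_0+k'(\eta-y)$, with $k'\ge0$ and $x(b)\le a$, and carries the weight $\eta-y$. Segments on the axis contribute nothing.

Along any other such segment, $x\lambda_1(x)\le g_1(a)\le1-g_2(b)$. Hence
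\[
\varphi(x(y),y)\le f_1(x(y))\,\Lambda'(y),\qquad\text{where }\Lambda(y)=\Fb_2(y)\big(g_2(b)-g_2(y)\big)\le0 .
\]
The same bound shows that $xf_1(x)$ is nondecreasing on $[0,a]$. Also $(\eta-y)/x(y)$ is nonincreasing in $y$. So $\omega(y)=(\eta-y)f_1(x(y))$ is nonincreasing. Since $\Lambda(b)=\omega(\eta)=0$,
\[
\int_b^\eta(\eta-y)\,\varphi(x(y),y)\,dy\le\int_b^\eta\omega\Lambda'=-\int_b^\eta\omega'\Lambda\le0 .
\]
This proves part 1.

\subsection{A Property of Best Deviations}

The following lemma serves both remaining parts. Its condition $(*)$ will express that a deviation $v$ cannot be improved by passing to $\max\{v,\ell+\varepsilon\omega\}$.

\begin{lemma}\label{lem:best}
Let $T=\{\alpha\le x\le\beta,\ y\ge\rho(x)\}$, where $\rho$ is affine, with slope $-k\le0$ and graph in $R$. Let $v$ be Lipschitz and convex on $T$, nonincreasing in $y$, and equal to $w(x)$ for $y\ge Y_2$. Let $\Gamma$ be an interval $[\theta^-,\theta^+]$ or $[\theta^-,\theta^+)$, with $\theta^-<\theta^+$, that contains the slopes of $w$ on $(\alpha,\beta)$. Suppose that the derivative of $v$ in the direction $(1,-k)$ is at least $\theta^-$, and that it is at most $\theta^+$ if $\theta^+\in\Gamma$. Suppose finally:
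\begin{itemize}
\item[$(*)$] If $\ell\le w$ and $\omega\ge0$ are continuous convex functions on $[\alpha,\beta]$, and the slopes of $\ell+\varepsilon\omega$ lie in a fixed compact subset of $\Gamma$ for all small $\varepsilon\ge0$, then $\int_{T\cap\{v=\ell(x)\}}\omega(x)\,d\mu\le0$.
\end{itemize}
Then $\mu(T)\le-P(T\cap\{v>w\})$.
\end{lemma}

\begin{proof}
Let $\tau(x)=\min\{y\ge\rho(x):v(x,y)=w(x)\}\le Y_2$. For a compact interval $J\subseteq\Gamma$, apply $(*)$ with $\omega=1$ and with $\ell$ the maximum of the supporting lines of $w$ whose slopes lie in $J$. This gives $\int_{\{w'\in J\}}m(x,\tau(x))\,dx\le0$. So the image of the measure $m(x,\tau(x))\,dx$ under the monotone map $w'$ is nonpositive. In particular,
\[
\mu(T\cap\{v=w\})\le0 .
\]
The map $w'$ is injective outside the maximal intervals on which $w$ is affine. So $m(x,\tau(x))\le0$ for almost all $x$ outside these intervals. By~\eqref{eq:col}, $\varphi\le0$ below $\tau$ in these columns.

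Now let $I$ be a maximal interval on which $w$ equals an affine function $\ell$, of slope $\theta$. The set $\{v=\ell\}=\{v\le\ell\}$ is closed and convex, and it is the region above $\tau$ over $I$. So $\tau$ is a floor on $I$, and $\int_Im(x,\tau(x))\,dx\le0$. By $(*)$, this floor passes the right tests if $\theta<\theta^+$, and the left tests if $\theta>\theta^-$.

If $\theta=\theta^+$, then $v-\ell$ is nonincreasing in the direction $(1,-k)$, so $\tau-\rho$ is nonincreasing on $I$. Likewise, if $\theta=\theta^-$ then $\tau-\rho$ is nondecreasing. Thus Lemma~\ref{lem:strip} gives $\nu(\langle\rho,\tau\rangle_I)\le0$ in every case.

Summing, $\nu(T\cap\{v>w\})\le0$. Adding this to the displayed inequality proves the lemma.
\end{proof}

\subsection{The Regions $\cA$ and $\cB$}

Let $v=u-u^*$. On $\cA$ it is nonincreasing in $y$, and independent of $y$ for $y\ge Y_2$. For almost every $x\in S$ we have $m(x,s(x))=0$, and then $m(x,y)>0$ for $s(x)<y\le Y_2$ by~\eqref{eq:m}. Hence
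\[
\int_{s(x)}^\infty v\,\psi\,dy=\int_{s(x)}^{Y_2}\partial_yv\cdot m(x,y)\,dy\le0,
\]
with equality only if $v$ is constant on the column.

Next let $(\alpha,\beta)$ be an ironed interval, on which $s$ has slope $-k$, and let $T=\{\alpha\le x\le\beta,\ y\ge s(x)\}$. Let $\cV$ be the set of continuous convex functions $\bar v$ on $T$ that are independent of $y$ for $y\ge Y_2$ and satisfy
\[
-1\le\partial_y\bar v\le0,\qquad-k\le\partial_x\bar v-k\,\partial_y\bar v\le1 .
\]
Since $\nabla u^*=(k,1)$ on $T$, we have $v\in\cV$. The functions in $\cV$ are uniformly Lipschitz, and $\mu(T)=0$, so additive constants do not matter. By the Arzel\`a--Ascoli theorem and dominated convergence, $\int_T\bar v\,d\mu$ attains its maximum over $\cV$.

Let $\bar v$ be any maximizer, and put $w=\bar v(\cdot,Y_2)$ and $\Gamma=[-k,1]$. For $\ell$ and $\omega$ as in $(*)$, the function $\max\{\bar v,\ell+\varepsilon\omega\}$ lies in $\cV$. Its difference quotient in $\varepsilon$ is bounded, and tends to $\omega$ on $\{\bar v=\ell\}$ and to zero elsewhere. So $(*)$ holds.

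Lemma~\ref{lem:best} and $\mu(T)=0$ give $P(T\cap\{\bar v>w\})=0$. This set is relatively open in $T$ and lies in $R$, so it is empty. Thus $\bar v=w(x)$ on $T$.

The Lipschitz convex function $w$ is a constant plus a nonnegative mixture of functions $(x-\xi)_+$ and $(\xi-x)_+$. If $k=0$, then $w$ is nondecreasing and only the first kind is needed. By Lemma~\ref{lem:cons}(a), $\int_T\bar v\,d\mu\le0$.

Hence $\int_Tv\,d\mu\le0$. If equality holds, then $v$ is itself a maximizer, and so it does not depend on $y$ in $T$. Summing over the columns and the ironed intervals proves part 2 for $\cA$. The region $\cB$ is symmetric.

\subsection{The Region $\cW$}

The map $z\mapsto z\wedge Y$ sends $\cW$ into itself, since $Y_1>p-b$ and $Y_2>p-a$. Now let $\cV$ be the set of continuous convex functions $\bar v$ on $\cW$ with gradient in $[-1,0]^2$ and $\bar v(z)=\bar v(z\wedge Y)$. It contains $v=u-u^*$. Since $\mu(\cW)=0$, the integral $\int_\cW\bar v\,d\mu$ attains its maximum over $\cV$, as before.

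Let $\bar v$ be any maximizer, normalized so that its minimum $\bar v(Y)$ is zero. Put $v_1(x)=\bar v(x,Y_2)$ and $v_2(y)=\bar v(Y_1,y)$. Let $a'\in[a,Y_1]$ and $b'\in[b,Y_2]$ be the first zeros of $v_1$ and $v_2$. Set
\[
C=\{\bar v=0\},\qquad \cW_0=\cW\cap Q(a',b'),\qquad\cW_1=\cW\cap\{x\le a'\},\qquad\cW_2=\cW\cap\{y\le b'\}.
\]

\medskip\noindent\textbf{Step 1: the piece $\cW_0$.}
The set $C\subseteq Q(a',b')$ is closed, convex and increasing, and contains $(a',Y_2)$ and $(Y_1,b')$. For each test function $\omega$ of Lemma~\ref{lem:quad} and small $\varepsilon>0$, we have $\max\{\bar v,\varepsilon\omega\}\in\cV$. So $\int_C\omega\,d\mu\le0$. That lemma, with $t=p$, gives
\begin{equation}\label{eq:W0}
\mu(\cW_0)\le-P(\cW_0\cap\{\bar v>0\}).
\end{equation}
If $a'+b'>p$, then $\cW_0=Q(a',b')$, and so $g_1(a')+g_2(b')\le1$. Lemma~\ref{lem:cons}(b) then gives $a'\le p-b$ and $b'\le p-a$. These two bounds also hold if $a'+b'\le p$.

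\medskip\noindent\textbf{Step 2: the pieces $\cW_1$ and $\cW_2$.}
By Step 1, $\cW_1=\{a\le x\le a',\ y\ge p-x\}$. If $a'>a$, we apply Lemma~\ref{lem:best} to it with $k=1$, $w=v_1$ and $\Gamma=[-1,0)$. The derivative of $\bar v$ in the direction $(1,-1)$ is at least $-1$, as required.

To check $(*)$, suppose that $\ell+\varepsilon\omega$ has slopes in $[-1,-\delta]$ for some $\delta>0$, and extend it to the right of $a'$ with slope $-\delta$. We have $\ell(a')\le0$ and $a'<Y_1$. So for small $\varepsilon$ the extension is negative on $[Y_1,\infty)$, and $\max\{\bar v,\ell+\varepsilon\omega\}\in\cV$. The difference quotient is bounded, and tends to $\omega$ on $\cW_1\cap\{\bar v=\ell\}$ and to zero elsewhere. So $(*)$ holds. Together with the symmetric argument, this gives
\begin{equation}\label{eq:W12}
\mu(\cW_i)\le-P(\cW_i\cap\{\bar v>v_i\}),\qquad i=1,2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the pieces do not overlap.}
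Suppose that $a'+b'>p$. By Step 1, Lemma~\ref{lem:corner} applies at $(a',b')$ with $k=k'=1$. By symmetry, assume that $\mathrm{L}(1)$ holds. Let $x_1=p-b'\in[a,a')$. Up to null sets, $\cW$ is the disjoint union of $\cW_0$, $\cW_2$ and $\cW_1\cap\{y\ge b'\}$. The last set has mass
\[
\int_a^{x_1}m(x,p-x)\,dx+\int_{x_1}^{a'}m(x,b')\,dx .
\]
The first integral is nonpositive by $\mathrm{L}(1)$. The second is negative by~\eqref{eq:m}, since $g_1(a')+g_2(b')\le1$. With~\eqref{eq:W0} and~\eqref{eq:W12} we get $\mu(\cW)<0$, a contradiction.

\medskip\noindent\textbf{Step 4: conclusion.}
So $a'+b'\le p$, and $\cW_0,\cW_1,\cW_2$ partition $\cW$ up to null sets. Since $\mu(\cW)=0$, the three probabilities in~\eqref{eq:W0} and~\eqref{eq:W12} vanish. Hence $\bar v=v_1(x)+v_2(y)$ almost everywhere on $\cW\cap D$. By continuity and the identity $\bar v(z)=\bar v(z\wedge Y)$, this holds on all of $\cW$.

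The function $v_1$ is a nonnegative mixture of functions $(t-x)_+$, and $v_2$ is one of functions $(t-y)_+$. So $\int_\cW\bar v\,d\mu\le0$ by Lemma~\ref{lem:cons}(c). Moreover, $\bar v$ attains its minimum at the point $(a',p-a')\in\cW\cap Z$.

It follows that $\int_\cW v\,d\mu\le0$. If equality holds, then $v$ is a maximizer, and so it attains its minimum on $\cW\cap Z$. This proves part 3. \qed

\end{document}
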